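# Ensemble Q-learning with Correlated Errors: Sharp Bounds on Estimation Bias via Orthant Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Q-learning counters overestimation by taking the minimum of $M$ Q-function approximators in the target. Wang, Lin and Zhang stated bounds on the resulting bias for independent uniform errors of unequal widths, and left correlated errors open. We bound the bias from both sides when the approximators are coupled by a Gaussian copula with an arbitrary correlation matrix. The bounds are governed by $\lambda=(A+1)p$, where $A$ is the number of actions and $p$ is the probability that all approximators overestimate a given action. The bias is negative if $\lambda<e^{-\gamma_E}\approx0.56$. It is positive if $(\lambda-1)e^{\lambda}>\kappa-1$, where $\kappa$ is the ratio of the largest width to the smallest. Both thresholds are optimal. Consequently, a common correlation $\rho\in(0,1)$ raises the critical ensemble size from about $\log_2A$ to order $A^{\rho/(1-\rho)}(\ln A)^{(1-2\rho)/(2-2\rho)}$. For independent errors, we strengthen the earlier lower bound and replace the earlier upper bound, which we show can fail.

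## 1 Introduction

Maximizing over noisy action values inflates the target of Q-learning [1]. Maxmin Q-learning [2] and REDQ [3] offset this effect by first minimizing over $M$ approximators. If $M$ is too small, overestimation remains. If it is too large, the target underestimates. To locate the transition, Wang, Lin and Zhang [4] gave bounds on the bias for independent errors $\mathcal U(-\tau_i,\tau_i)$ of different widths, and based their algorithm AdaEQ on them. They named two open directions: correlated errors, and a systematic choice of the threshold used to adapt $M$. Approximators that share their data and targets can hardly be independent, so we ask: *which property of the joint error distribution decides whether the ensemble is too small or too large?*

We keep the uniform marginals of [4] and couple the approximators by an arbitrary Gaussian copula. In this model the deciding quantity is an orthant probability. Our contributions are as follows.

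- For independent errors, Theorem 1 gives bounds that coincide when the widths are equal.
- Our main result, Theorem 2, gives non-asymptotic bounds for every correlation matrix and all widths. For equal widths, the sign of the bias is determined unless $0.56<\lambda\le1$, whatever the ensemble size and the correlations. Theorem 3 covers jointly Gaussian errors.
- Corollaries 1 and 2 give the order of the critical ensemble size under correlation, and a selection rule with no free parameter.
- Theorem 4 shows that neither threshold in Theorem 2 can be improved.

**Related Work.** Thrun and Schwartz [1] computed the bias for one approximator with uniform errors. Lan et al. [2] extended the formula to i.i.d. approximators. REDQ [3] and AQE [5] show, for more general i.i.d. approximators, that the bias is monotone in the aggregation parameter. The closest work is [4], which allows unequal widths. Saglam et al. [6] treat two correlated Gaussian critics at a given action, and Waltz and Okhrin [7] study dependence numerically. Werge et al. [8] analyze a different adaptive target under independent ensemble errors. We know of no earlier criterion for the sign of the max-min bias under general correlations.

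In probability theory, limit laws for the max-min of an i.i.d. matrix are known [9, 10], and they contain the logarithmic scale of the independent case. Pinasco, Smucler and Zalduendo [11] estimate equicorrelated orthant probabilities up to logarithmic factors. Our proofs use Ehrhard's inequality [12] and a monotonicity property of the density of Gaussian maxima, which appears in [13] and goes back to Ylvisaker. The skewness argument in Lemma 2 is in the spirit of van Zwet's convex ordering [14]. The harmonic-mean comparison in Theorem 1 is a classical device for series systems [15].

## 2 Impact of Correlation on Estimation Bias

### 2.1 Ensemble Target and Error Model

Consider a Markov decision process with discount factor $\gamma\in(0,1]$, and a next state $s'$ with $A$ actions. Let $e^i(a)=Q^i(s',a)-Q^\pi(s',a)$ be the error of approximator $i\in\{1,\dots,M\}$. The estimation error of the ensemble target is
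$$Z_M=\gamma\Big(\max_a\min_iQ^i(s',a)-\max_aQ^\pi(s',a)\Big).$$
As in the calculations of [1, 2, 4], we take the true action values at $s'$ to be equal. Then
$$Z_M=\gamma T,\qquad T=\max_a\min_ie^i(a).$$

**The error model.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\psi=2\Phi-1$. Let $R$ be any $M\times M$ correlation matrix, possibly singular. We assume
$$e^i(a)=\tau_i\,\psi(X_i(a)),\qquad X(1),\dots,X(A)\ \text{i.i.d. }\mathcal N(0,R),\qquad\tau_i>0.\tag{1}$$
Thus $e^i(a)\sim\mathcal U(-\tau_i,\tau_i)$, and $R=I$ is exactly the model of [4]. Write $\tau_{\min}=\min_i\tau_i$, $\tau_{\max}=\max_i\tau_i$ and $\kappa=\tau_{\max}/\tau_{\min}$.

Let $S(t)=\mathbf P(\min_ie^i(a)>t)$. Let $S_0$ and $T_0$ denote $S$ and $T$ with every $\tau_i$ replaced by $1$. With $\gamma_E$ denoting Euler's constant, define
$$p=S(0),\qquad\lambda=(A+1)p,\qquad\ell=\ln\lambda+\gamma_E,\qquad h=-S_0'(0)/p.$$
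If $p=0$, then $T<0$ almost surely, so we assume $p>0$. The derivative exists by Lemma 1. The orthant probability $p$ and the hazard rate $h$ depend only on $R$. For $R=I$ they are $p=2^{-M}$ and $h=M$.

### 2.2 Two Illustrative Examples

Put $f_{AM}=\prod_{j=1}^A\big(1+\frac1{jM}\big)^{-1}$. For $R=I$, Theorem 2 of [4] states that
$$\tau_{\min}-\tau_{\max}(f_{A(M-1)}+2f_{AM})\le\mathbf E[Z_M]/\gamma\le2\tau_{\min}-\tau_{\max}(f_{AM}-2g_{AM}),\tag{2}$$
where $g_{AM}$ is an explicit number in $[0,1/M]$.

**(I) Unequal widths.** Take $A=2$, $M=10$, $\tau_1=1$ and $\tau_2=\dots=\tau_{10}=0.01$. Since $f_{AM}=2/2.31$, the right side of (2) is below $-0.64$. However, $T\ge-0.01-(\max_ae^1(a))_-$, where $y_-=\max(-y,0)$. Hence $\mathbf E[T]\ge-0.01-\frac1{12}>-0.1$. The upper bound in (2) is therefore false as stated, and a new bound is needed even under independence.

**(II) Correlated approximators.** Take $A=30$ and equal widths. Six independent approximators make the bias negative, because $\mathbf E[T_0]=1-2f_{AM}$ [2] and $f_{30,6}\approx0.52$. Now let $X_i=(g_0-g_i)/\sqrt2$ with i.i.d. standard normal $g_j$, so that $R_{ij}=1/2$ for $i\ne j$. By symmetry, $p=1/(M+1)$. Theorem 2 shows that the bias is positive for every $M\le29$ and negative for every $M\ge55$.

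## 3 Bias Control via the Orthant Probability

### 3.1 Lower and Upper Bounds on the Bias

**The case of independent errors.** Let $\tau_H=M/\sum_i\tau_i^{-1}$ be the harmonic mean of the widths.

**Theorem 1.** *If $R=I$, so that $\lambda=(A+1)2^{-M}$, then*
$$\tau_{\min}-(\tau_{\min}+\tau_{\max})f_{AM}\ \le\ \mathbf E[Z_M]/\gamma\ \le\ \tau_H(1-2f_{AM}),\tag{3}$$
$$\frac{\tau_H}{M}\Big(1-\frac1\lambda-\frac{2\kappa e^{-\lambda}}{M\lambda^2}\Big)\ \le\ \mathbf E[Z_M]/\gamma\ \le\ \frac{\tau_H}{M}\,\ell.\tag{4}$$

The proof is in Appendix A.1. The lower bound in (3) is strictly larger than the one in (2), and the two sides of (3) agree when the widths are equal. In particular, the bias is negative for all choices of widths if and only if $f_{AM}>1/2$. By (4), it is positive whenever
$$\lambda\ge\max\{2,\ \ln(1+\kappa/M)\}.\tag{5}$$

The numerical example of [4] has $A=30$ and widths $0.4$ and $0.5$, and it leaves $4\le M\le9$ undecided. Since $f_{30,4}\approx0.39$ and $f_{30,6}\approx0.52$, the bounds (3) leave only $M=5$.

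**The general case of correlated errors.** Let $\lambda_\kappa\ge1$ be the solution of $(\lambda_\kappa-1)e^{\lambda_\kappa}=\kappa-1$. Then $\lambda_1=1$ and $\lambda_\kappa\le1+\ln\kappa$.

**Theorem 2.** *In model (1), for all $A$, $M$, $R$ and $\tau_1,\dots,\tau_M$,*
$$\mathbf E[Z_M]\ \ge\ \gamma\,\frac{\tau_{\min}(\lambda-1)-(\tau_{\max}-\tau_{\min})e^{-\lambda}}{\lambda h},\tag{6}$$
$$\mathbf E[Z_M]\ \le\ \begin{cases}\gamma\,\tau_{\max}\,\ell/h,&\ell\ge0,\\[2pt]\gamma\,\tau_{\min}\,\psi\big(\sqrt\pi\,\ell/(2h)\big),&\ell\le0.\end{cases}\tag{7}$$
*In particular,*
$$\lambda<e^{-\gamma_E}\ \Longrightarrow\ \mathbf E[Z_M]<0,\qquad\qquad\lambda>\lambda_\kappa\ \Longrightarrow\ \mathbf E[Z_M]>0.\tag{8}$$
*Moreover, for $\ell\ge0$ let $q$ be the least $t\ge0$ with $(A+1)S(t)\le e^{-\gamma_E}$. Then $\mathbf E[Z_M]\le\gamma q$. If also $\lambda>1$ and $\delta:=\kappa e^{-\lambda}/(\lambda-1)\le1$, then*
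$$(1-\delta)(1-1/\ell)\,\gamma q\ \le\ \mathbf E[Z_M]\ \le\ \gamma q.\tag{9}$$

The criterion (8) involves the ensemble size and the correlations only through $p$. The bounds (6) and (7) describe the bias near the transition. Far into the overestimation regime, (9) takes over: for fixed $\kappa$ it gives $\mathbf E[Z_M]\sim\gamma q$ as $\lambda\to\infty$, uniformly in $A$, $M$ and $R$.

The proof, in Appendix A.2, rests on two opposite curvature properties. The function $S_0$ is convex, which gives the lower bound. Orthant probabilities are concave on the Gaussian quantile scale, which reduces the upper bound to a nonlinear function of a single Gaussian maximum. The right skewness of that maximum then controls the nonlinearity.

**The case of Gaussian errors.** Asymptotically, the same thresholds apply to jointly Gaussian errors with arbitrary covariance. We parametrize the variances so that the density at zero remains $1/(2\tau_i)$.

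**Theorem 3.** *Replace the errors in (1) by $e^i(a)=\sqrt{2/\pi}\,\tau_iX_i(a)$, and keep the values of $p$ and $h$ determined by $R$. Then*
$$\frac{\tau_{\min}(\lambda-1)-(\tau_{\max}-\tau_{\min})e^{-\lambda}-\tau_{\max}\varepsilon_A}{\lambda h}\le\frac{\mathbf E[Z_M]}{\gamma}\le\frac{\max\{\tau_{\min}\ell,\ \tau_{\max}\ell\}}{h},$$
*where $\varepsilon_A=\sqrt{2/\pi}\,(A+1)\int_{\mathbb R}\Phi^A\bar\Phi$ tends to $0$ as $A\to\infty$.*

The proof is in Appendix A.3.

**Remark.** All the upper bounds survive two further relaxations.

First, the true action values may be arbitrary, since $Z_M\le\gamma T$ always holds.

Second, the vectors $X(a)\sim\mathcal N(0,R)$ may be jointly Gaussian with any nonnegative covariances between different actions. Gordon's inequality [16] states that, for a centered Gaussian array with fixed covariances within each row, $\mathbf P(\bigcap_a\bigcup_i\{Y_{ai}\ge y_{ai}\})$ is nondecreasing in the covariances between rows. With $Y_{ai}=-X_i(a)$, the event $\{T\le t\}$ has this form. Hence $T$ is stochastically largest when the actions are independent.

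### 3.2 Choice of the Ensemble Size

Theorem 2 reduces the choice of $M$ to an estimate of $p$. The next two results are proved in Appendix A.4.

**Corollary 1.** *Fix $\rho\in(0,1)$ and $\kappa_0\ge1$, and put*
$$N_\rho(A)=A^{\rho/(1-\rho)}(\ln A)^{(1-2\rho)/(2-2\rho)}.$$
*There are constants $c,C>0$ such that, for all sufficiently large $A$ and all widths with $\kappa\le\kappa_0$:*

- *if $R_{ij}\ge\rho$ for all $i\ne j$ and $M\le cN_\rho(A)$, then $\mathbf E[Z_M]>0$;*
- *if $R_{ij}\le\rho$ for all $i\ne j$ and $M\ge CN_\rho(A)$, then $\mathbf E[Z_M]<0$.*

**Determination of the threshold.** AdaEQ compares the magnitude of the errors with a tuned tolerance. In model (1), scaling all widths by a common factor leaves the sign of the bias unchanged, so magnitude alone cannot determine that sign. The orthant probability comes with an explicit threshold.

**Corollary 2.** *Let $A\ge2$, and let all entries of $R$ be nonnegative. Let $p_M$ be the orthant probability of the first $M$ approximators. Suppose that $M$ is the least index with $p_M\le e^{-\gamma_E}/(A+1)$. Then*
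$$0\ \ge\ \mathbf E[Z_M]\ \ge\ -\frac{2.7\,\gamma\tau_{\max}}{h}\ \ge\ -\frac{2.2\,\gamma\tau_{\max}}{m_A},$$
*where $m_A\sim\sqrt{2\ln A}$ is the expected maximum of $A$ independent standard normal variables.*

The rule uses no information about the widths. It never overestimates, and its bias vanishes as $A\to\infty$, uniformly over nonnegative correlations.

## 4 Sharpness Results

We now show that the thresholds and constants above cannot be improved.

**Theorem 4.** *Fix $\lambda_0>0$ and $0<\tau_{\min}\le\tau_{\max}$. Each of the three numbers*
$$\frac{\tau_{\min}(\lambda_0-1)-(\tau_{\max}-\tau_{\min})e^{-\lambda_0}}{\lambda_0},\qquad\tau_{\max}(\ln\lambda_0+\gamma_E),\qquad\tau_{\min}(\ln\lambda_0+\gamma_E)$$
*is the limit of $h\,\mathbf E[Z_M]/\gamma$ along some sequence of models (1) with these extreme widths, $A\to\infty$ and $\lambda\to\lambda_0$.*

*In addition, if $R=I$, $M\ge4$ and $\lambda<\frac1{11}\ln(\kappa/M)$, then the widths $(1,\kappa,\dots,\kappa)$ give $\mathbf E[Z_M]<0$.*

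The proof is in Appendix A.5. Thus (6) is asymptotically attained for every $\lambda$ and $\kappa$. The bound (7) is asymptotically attained for $\ell\ge0$, and up to a factor $\sqrt2$ for $\ell<0$. Near every point of the interval $(e^{-\gamma_E},\lambda_\kappa)$ both signs of the bias occur, so both thresholds in (8) are optimal. The logarithm in (5) is also necessary, up to a constant factor.

## 5 Conclusion

For approximators coupled by a Gaussian copula, we have identified the range of $(A+1)p$ that forces overestimation and the range that forces underestimation. A fixed positive correlation changes the required ensemble size from logarithmic to polynomial in the number of actions.

Like the bounds in [4], ours concern a single target evaluation. The lower bounds use equal true action values and independence across actions, while the upper bounds allow the relaxations in the Remark. Two-sided bounds under dependence across actions remain open. We have not tested the rule of Corollary 2 in training, where $p_M$ would have to be estimated.

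## Appendix A: Proofs

We first record some facts used throughout. Let $H_A=\sum_{j=1}^A1/j$, so that $H_A\le\ln(A+1)+\gamma_E$.

The functions $S$ and $S_0$ are continuous. Hence $S(T)$ and $S_0(T_0)$ are each distributed as the minimum $V$ of $A$ independent uniform variables on $[0,1]$. Direct integration gives
$$\mathbf E\Big[1-\frac Vp\Big]=1-\frac1\lambda,\qquad\mathbf E\Big(1-\frac Vp\Big)_-=\frac{(1-p)^{A+1}}{\lambda}\le\frac{e^{-\lambda}}\lambda,\qquad\mathbf E\ln\frac pV=\ln p+H_A\le\ell.\tag{10}$$

Let $k(y)=\tau_{\min}y-(\tau_{\max}-\tau_{\min})y_-$. This function is increasing, and $k(y)\le\tau_iy\le-k(-y)$ for every $i$. Therefore
$$k(T_0)\le T\le-k(-T_0).\tag{11}$$

### A.1 Proof of Theorem 1

**The bounds (3).** Here $S_0(t)=(\frac{1-t}2)^M$, so $T_0=1-2V^{1/M}$ with $V=S_0(T_0)$. A Beta integral gives $\mathbf E[V^{1/M}]=f_{AM}$. Since $(T_0)_-\le V^{1/M}$, the lower bound follows from (11).

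The survival function $\bar F$ of $\mathcal U(-1,1)$ is log-concave. Hence, for every real $t$,
$$S(t)=\prod_i\bar F(t/\tau_i)\le\bar F(t/\tau_H)^M.$$
So $T$ is stochastically dominated by $\tau_HT_0$, which gives the upper bound.

**The bounds (4).** The upper bound follows from (3), because
$$1-2f_{AM}\le-\ln(2f_{AM})\le H_A/M-\ln2\le\ell/M.$$

For the lower bound, put $\theta=M/\tau_H$ and now let $V=S(T)$. On $[-\tau_{\min},\infty)$ the function $S$ is a product of nonnegative, nonincreasing convex functions. It is therefore convex there, and $S(t)\ge p(1-\theta t)$. With $T'=\max(T,-\tau_{\min})$ we obtain $V\ge S(T')\ge p(1-\theta T')$. By (10),
$$\mathbf E[T]\ge\frac1\theta\Big(1-\frac1\lambda\Big)-\int_{\tau_{\min}}^{\tau_{\max}}(1-S(-x))^A\,dx.$$

In the range of integration we have $S(-x)\ge p(1+\theta\tau_{\min})$, and also $S(-x)\ge p(1+x/\tau_{\max})^M\ge p(1+Mx/\tau_{\max})$. Averaging these two bounds, the integral is at most
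$$\int_0^\infty\Big(1-p-\frac{p\theta\tau_{\min}}2-\frac{pMx}{2\tau_{\max}}\Big)_+^Adx\le\frac{2\tau_{\max}}{\lambda M}e^{-\lambda-\lambda\theta\tau_{\min}/2}\le\frac{4\kappa e^{-\lambda}}{e\,\theta M\lambda^2}.$$
The last step uses $e^{-y}\le1/(ey)$. Since $4/e<2$, this proves (4). ∎

### A.2 Proof of Theorem 2

Ehrhard's inequality [12] states that, for the standard Gaussian measure $\mu$, nonempty open convex sets $K,K'$ and $s\in(0,1)$,
$$\Phi^{-1}\big(\mu((1-s)K+sK')\big)\ge(1-s)\Phi^{-1}(\mu(K))+s\,\Phi^{-1}(\mu(K')).$$

For $X\sim\mathcal N(0,R)$, $x\in\mathbb R^M$ and $y\in\mathbb R$, define
$$L(x)=\bar\Phi^{-1}\big(\mathbf P(X_i>x_i\text{ for all }i)\big),\qquad L_0(y)=L(y,\dots,y).$$
We also write $\Lambda=-\ln\bar\Phi$. This function is increasing and convex.

**Lemma 1.** *(i) $S_0$ is convex on $[-1,1]$.*

*(ii) $L$ is finite, convex and nondecreasing in each coordinate.*

*(iii) $S_0$ is differentiable on $(-1,1)$, $L_0$ is differentiable on $\mathbb R$, and $L_0'\ge1$.*

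*(iv) $S$ is log-concave on $[0,\tau_{\min})$. In particular, $S_0(t)\le pe^{-ht}$ for $t\ge0$.*

*Proof.* (i) Suppose first that $R$ is positive definite, so that ties have probability zero. As in [13], condition on the minimizing coordinate. The variables $X_j-R_{ij}X_i$ are independent of $X_i$, so the density of $\min_iX_i$ at $y$ is
$$\varphi(y)\sum_i\mathbf P\big(X_j-R_{ij}X_i>(1-R_{ij})y\text{ for all }j\ne i\big).$$
The sum is nonincreasing in $y$, because $R_{ij}\le1$. Since $\psi'=2\varphi$, the variable $\psi(\min_iX_i)$ has a nonincreasing density on $(-1,1)$. Thus $S_0$ is convex. For singular $R$, apply this to $(1-\epsilon)R+\epsilon I$ and let $\epsilon\to0$. The survival functions converge pointwise, because the limit has no atoms.

(ii) Write $X=B\xi$ with $\xi$ standard Gaussian, and let $K_x=\{v:(Bv)_i>x_i\text{ for all }i\}$. Since $p>0$, the cone $K_0$ is nonempty. By scaling, every $K_x$ is nonempty. Each $K_x$ is open, convex and contained in a half-space, so $0<\mu(K_x)<1$. Convexity of $L$ follows from Ehrhard's inequality and the inclusion $(1-s)K_x+sK_{x'}\subseteq K_{(1-s)x+sx'}$. Monotonicity is clear.

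(iii) Taking one-sided derivatives in $S_0(\psi(y))=\bar\Phi(L_0(y))$ gives
$$S_0'(\psi(y)\pm)\,\psi'(y)=-\varphi(L_0(y))\,L_0'(y\pm).\tag{12}$$
By (i), $L_0'(y-)\ge L_0'(y+)$. By (ii), the reverse inequality holds. So both functions are differentiable.

Fix $y_0$ and put $w=L_0'(y_0)$. Convexity and the union bound give
$$\Phi\big(L_0(y_0)+w(y-y_0)\big)\le\mathbf P(\min_iX_i\le y)\le M\Phi(y).$$
Letting $y\to-\infty$ forces $w\ge1$.

(iv) Put $x_i(t)=\psi^{-1}(t/\tau_i)$. Each $x_i$ is convex on $[0,\tau_{\min})$, so $-\ln S(t)=\Lambda(L(x(t)))$ is convex there by (ii). The last claim is the tangent inequality for $\ln S_0$ at $0$. ∎

The next lemma expresses the right skewness of a Gaussian maximum. Let $g$ be standard normal, let $G$ be the maximum of $A$ independent copies of $g$, and put $m=m_A=\mathbf E[G]$.

**Lemma 2.** *Let $\chi$ be bounded, continuous, odd and nondecreasing, and concave on $[0,\infty)$. For every $\Delta\ge0$,*
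$$\text{(i)}\quad\mathbf E\chi(G-m+\Delta)\le\chi(\Delta),\qquad\qquad\text{(ii)}\quad\mathbf E\chi(G-m-\Delta)\le\mathbf E\chi(g-\Delta).$$

*Proof.* Let $\chi_b(y)=\max(-b,\min(y,b))$. We have $\chi=\int_0^\infty\chi_b\,\nu(db)$, where the positive measure $\nu$ is defined by $\nu((y,\infty))=\chi'(y+)$. So it suffices to treat $\chi=\chi_b$.

By Lemma 1 applied to the $A\times A$ identity matrix, the function $y\mapsto\Phi^{-1}(\Phi(y)^A)=-L_0(-y)$ is concave with slope at least $1$. Its inverse $U$ is increasing, convex and $1$-Lipschitz, and $G$ has the law of $U(g)$. Jensen's inequality gives $U(0)\le m$.

We first prove that
$$\mathbf E\chi_b(G-m)\le0\qquad\text{for all }b\ge0.\tag{13}$$
For $s\ge0$ put $\alpha(s)=U(s)-m$, $\beta(s)=m-U(-s)$ and $D=\alpha-\beta$. All three functions are continuous and nondecreasing. Also $\alpha+\beta\ge0$ and $\mathbf ED(|g|)=0$. Choose $s_0$ with $D(s_0)=0$, and put $b_0=\alpha(s_0)=\beta(s_0)$. Then
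$$-b_0\le\alpha\le\beta\le b_0\quad\text{for }s\le s_0,\qquad\qquad b_0\le\beta\le\alpha\quad\text{for }s\ge s_0.$$
If $b_0\le b$, then $\chi_b(\alpha)-\chi_b(\beta)$ equals $D$ on the first range and is at most $D$ on the second. If $b_0>b$, it is nonpositive on the first range and zero on the second. In both cases
$$2\,\mathbf E\chi_b(G-m)=\mathbf E\big[\chi_b(\alpha(|g|))-\chi_b(\beta(|g|))\big]\le0,$$
which is (13).

Part (i) follows from (13) and the inequality $\chi_b(y+\Delta)\le\min\{b,\ \chi_b(y)+\Delta\}$.

For (ii), let $J(y)=\mathbf E(g-y)_+-\mathbf E(G-m-y)_+$. Since $\chi_b(x)=(x+b)_+-(x-b)_+-b$,
$$\mathbf E\chi_b(g-\Delta)-\mathbf E\chi_b(G-m-\Delta)=J(\Delta-b)-J(\Delta+b).$$
Taking $\Delta=0$ and using (13), we get $J(-y)\ge J(y)$ for all $y\ge0$. Moreover, $U(g)-m\le g_+$, so $J'(y)=\mathbf P(G-m>y)-\bar\Phi(y)\le0$ for $y\ge0$. Hence $J(\Delta-b)\ge J(|\Delta-b|)\ge J(\Delta+b)$. ∎

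We now prove Theorem 2.

**Step 1: the lower bound.** Let $V=S_0(T_0)$. By Lemma 1(i), $V\ge p(1-hT_0)$, that is,
$$hT_0\ge1-V/p.\tag{14}$$
By (11), $h\,\mathbf E[T]\ge\mathbf E\,k(1-V/p)$. Substituting (10) gives (6).

**Step 2: reduction to a Gaussian maximum.** Fix $t_0\in[0,\tau_{\min})$, and let $(w_i)$ be a subgradient of $L$ at $x(t_0)$. Its coordinates are nonnegative, because $L$ is monotone. They are not all zero, because $\inf L=-\infty$. Put $\tau'=\min\{\tau_i:w_i>0\}$ and
$$\eta(t)=\sum_{i:\,w_i>0}w_i\,\psi^{-1}(t/\tau_i),\qquad|t|<\tau'.$$
This is an odd increasing bijection onto $\mathbb R$, and it is convex on $[0,\tau')$. So $\chi=\eta^{-1}$ satisfies the hypotheses of Lemma 2. The subgradient inequality gives
$$S(t)\le\bar\Phi\big(L(x(t_0))+\eta(t)-\eta(t_0)\big),\qquad|t|<\tau'.$$
This remains valid when $|t|\ge\tau_i$ for some $i$ with $w_i=0$. If $t\ge\tau_i$, the left side vanishes. If $t\le-\tau_i$, let $x_i\to-\infty$ in the subgradient inequality.

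Since $S(\tau')=0$, it follows that $\min_ie^i(a)$ is stochastically dominated by $\chi\big(g-L(x(t_0))+\eta(t_0)\big)$. Maximizing over the independent actions yields
$$\mathbf E[T]\le\mathbf E\chi\big(G-L(x(t_0))+\eta(t_0)\big).\tag{15}$$

Put $s_*=e^{-\gamma_E}/(A+1)=pe^{-\ell}$ and $z_*=\bar\Phi^{-1}(s_*)$. By Jensen's inequality, $\Lambda(m)\le\mathbf E\Lambda(G)=H_A\le\Lambda(z_*)$. Hence
$$m\le z_*.\tag{16}$$

**Step 3: the upper bound for $\ell\ge0$.** We have $S(0)\ge s_*$ and $S(\tau_{\min})=0$. Thus $q\in[0,\tau_{\min})$ and $S(q)=s_*$, so $L(x(q))=z_*$. Take $t_0=q$. By (15), (16) and Lemma 2(i),
$$\mathbf E[T]\le\mathbf E\chi\big(G-m+\eta(q)\big)\le\chi(\eta(q))=q.$$
For $t\ge0$, Lemma 1(iv) gives $S(t)\le S_0(t/\tau_{\max})\le pe^{-ht/\tau_{\max}}$. Therefore $q\le\tau_{\max}\ell/h$.

**Step 4: the upper bound for $\ell\le0$.** Take $t_0=0$. Put $z=L(0)=\bar\Phi^{-1}(p)\ge z_*$ and $\Delta=z-m\ge0$. Restricting the subgradient to the diagonal shows that $w:=\sum_iw_i=L_0'(0)\ge1$. By (12),
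$$w\,\Lambda'(z)=h\sqrt{2/\pi}.\tag{17}$$

On $[0,\tau_{\min})$ we have $\eta(t)\le w\psi^{-1}(t/\tau_{\min})$. So $\chi(y)\ge\tau_{\min}\psi(y/w)$ for $y\ge0$. By (15) and Lemma 2(ii),
$$\mathbf E[T]\le\mathbf E\chi(g-\Delta)=-\int_0^\infty\chi(y)\big[\varphi(y-\Delta)-\varphi(y+\Delta)\big]dy.$$
The bracket is nonnegative, so we may replace $\chi$ by its lower bound:
$$\mathbf E[T]\le\tau_{\min}\,\mathbf E\,\psi\Big(\frac{g-\Delta}w\Big)=-\tau_{\min}\,\psi\Big(\frac\Delta{\sqrt{1+w^2}}\Big).$$

By convexity of $\Lambda$ and (16), $|\ell|=\Lambda(z)-\Lambda(z_*)\le\Lambda'(z)\Delta$. Using $w\ge1$ and (17),
$$\frac\Delta{\sqrt{1+w^2}}\ge\frac{|\ell|}{\sqrt2\,w\Lambda'(z)}=\frac{\sqrt\pi\,|\ell|}{2h}.$$
This completes (7). The implications (8) follow from (6) and (7).

**Step 5: the lower bound in (9).** By (10), (11) and (14),
$$\mathbf E[T_+]\ge\frac{\tau_{\min}(\lambda-1)}{\lambda h},\qquad\mathbf E[T_-]\le\frac{\tau_{\max}e^{-\lambda}}{\lambda h}.$$
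Thus $\mathbf E[T]\ge(1-\delta)\mathbf E[T_+]$. By Lemma 1(iv), $S(t)\ge pe^{-\ell t/q}$ on $[0,q]$. Substituting $v=pe^{-\ell t/q}$ gives
$$\mathbf E[T_+]\ge q-\int_0^q(1-S(t))^Adt\ge q-\frac q\ell\int_{s_*}^1\frac{(1-v)^A}{v}\,dv.$$
Split the last integral at $v=1/(A+1)$. The first part is at most $\gamma_E$. The second is at most $(1-\frac1{A+1})^{A+1}\le1/e$. Since $\gamma_E+1/e<1$, we obtain (9). ∎

### A.3 Proof of Theorem 3

Put $c_0=\psi'(0)=\sqrt{2/\pi}$. In this proof $S$ and $T$ refer to the Gaussian errors, while $S_0$ and $T_0$ keep their meaning from model (1).

**The upper bound.** Let $(w_i)$ be a subgradient of $L$ at $0$, and let $z=L(0)$ and $w=\sum_iw_i$, so that (17) holds. Put $\bar\tau=w/\sum_i(w_i/\tau_i)\in[\tau_{\min},\tau_{\max}]$. Convexity of $L$ and of $\Lambda$ gives, for every real $t$,
$$S(t)\le\bar\Phi\Big(z+\frac{wt}{c_0\bar\tau}\Big)\le pe^{-ht/\bar\tau}.$$
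Hence $T\le(\bar\tau/h)\ln(p/S(T))$, and (10) gives $\mathbf E[T]\le\bar\tau\ell/h$.

**The lower bound.** Let $Y=\max_a\min_iX_i(a)$, so that $T_0=\psi(Y)$, and let $V=S_0(T_0)$. As in (11),
$$T\ge c_0(\tau_{\min}Y_+-\tau_{\max}Y_-).$$
By (14), $c_0Y_+\ge(T_0)_+\ge(1-V/p)_+/h$.

To bound $Y_-$, put $F(y)=S_0(\psi(y))=\bar\Phi(L_0(y))$. For $y\le0$, convexity of $S_0$ and the inequality $2\bar\Phi(|y|)\le e^{-y^2/2}$ give
$$-F'(y)\ge c_0ph\,e^{-y^2/2}\ge c_0ph\,(1-|\psi(y)|),\qquad F(y)\ge ph\,|\psi(y)|.$$
Thus $c_0ph\le-F'+c_0F$ on $(-\infty,0]$. Multiply by $(1-F(y))^A=\mathbf P(Y\le y)$ and integrate. Using $L_0'\ge1$ to change variables in the second term, we get
$$c_0ph\,\mathbf E[Y_-]\le\frac{(1-p)^{A+1}}{A+1}+c_0\int_{\mathbb R}\Phi^A\bar\Phi.$$
Therefore $h\,\mathbf E[T]\ge\mathbf E\,k(1-V/p)-\tau_{\max}\varepsilon_A/\lambda$, and (10) gives the stated bound.

Finally, $\varepsilon_A=c_0\,\mathbf E[1/\Lambda'(G_{A+1})]$, where $G_n$ is the maximum of the first $n$ terms of an i.i.d. standard normal sequence. The integrand decreases to $0$ almost surely, and $\varepsilon_1<\infty$. So $\varepsilon_A\to0$. ∎

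### A.4 Proofs of Corollaries 1 and 2

We use Slepian's inequality [17]: the orthant probability $p$ is nondecreasing in the off-diagonal entries of $R$.

**Corollary 1.** Let $p_M(\rho)$ be the orthant probability when all off-diagonal entries equal $\rho$, and put $\beta=(1-\rho)/\rho$. Then $p_M(\rho)=\mathbf E\,\bar\Phi(\sqrt\beta\,G_M)$. Its polynomial order is given in [11]. We also need the logarithmic factor, so we include the calculation. All implied constants depend only on $\rho$.

For $y\ge0$ we have $\bar\Phi(y)\asymp e^{-y^2/2}/(1+y)$. Hence, with $v=\bar\Phi(y)$,
$$\bar\Phi(\sqrt\beta\,y)\asymp v^\beta\big(\ln(e/v)\big)^{(\beta-1)/2}.$$
This also holds for $y<0$, where both sides are of order one.

The variable $W=M\bar\Phi(G_M)$ has density $(1-u/M)^{M-1}$ on $[0,M]$. This density is at most $e^{1-u}$, and it is at least $1/2$ on $[0,1/2]$. The ratio $\ln(eM/W)/\ln(eM)$ lies between $(1+|\ln W|)^{-1}$ and $1+|\ln W|$. Taking expectations gives
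$$p_M(\rho)\asymp M^{-\beta}\big(\ln(eM)\big)^{(\beta-1)/2}.$$

If $M\sim tN_\rho(A)$ with $t>0$ fixed, then $(A+1)p_M(\rho)\asymp t^{-\beta}$ for all large $A$. This exceeds $\lambda_{\kappa_0}$ when $t$ is small, and it is below $e^{-\gamma_E}$ when $t$ is large. Since $p_M(\rho)$ is nonincreasing in $M$, the claims follow from Slepian's inequality and (8). ∎

**Corollary 2.** Since $p_1=1/2$, the selected $M$ is at least $2$. Slepian's inequality gives $p_M\ge p_{M-1}/2$, so $e^{-\gamma_E}/2<\lambda\le e^{-\gamma_E}$. By (7), the bias is nonpositive. By (6) and $1-\lambda\le e^{-\lambda}$,
$$\mathbf E[T]\ge-\frac{\tau_{\max}e^{-\lambda}}{\lambda h}\ge-\frac{2.7\,\tau_{\max}}h.$$
Finally, (16), (17) and $\Lambda'(z)\ge z$ give $h\ge\sqrt{\pi/2}\,m_A$. ∎

### A.5 Proof of Theorem 4

In each of the three sequences $p\to0$, and we take $A=\lceil\lambda_0/p\rceil$. For $u\ge0$, Lemma 1(iv) and (14) give
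$$\mathbf P(hT_0>u)\le\lambda e^{-u},\qquad\mathbf P(hT_0<-u)\le e^{-\lambda_0(1+u)}.$$
By (11), $|T|\le\tau_{\max}|T_0|$. So the variables $hT$ are uniformly integrable, and it suffices to find their limit laws.

**The first limit.** Let $g_0,\dots,g_n$ be i.i.d. standard normal, and put $W=n^{-1/2}\sum_{j=1}^ng_j$. For $\epsilon>0$, consider the coordinates
$$g_1,\ \dots,\ g_n,\qquad\frac{\epsilon W+g_0}{\sqrt{1+\epsilon^2}},\qquad\frac{\epsilon W-g_0}{\sqrt{1+\epsilon^2}}.$$
Let $X$ contain each of them twice, once with width $\tau_{\min}$ and once with width $\tau_{\max}$. Then $T=k(T_0)$ exactly.

Let $W_n$ have the law of $W$ conditioned on $g_1,\dots,g_n>0$. It is positive, with mean $\mu_n=\sqrt{2n/\pi}$ and variance less than $1$. Integrating over $g_0$ gives
$$\mathbf P(\min_iX_i>\epsilon y)=\mathbf E\Big[\psi\big(\epsilon(W-y\sqrt{1+\epsilon^2})_+\big)\,\mathbf 1\{g_1,\dots,g_n>\epsilon y\}\Big].$$
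Fix $n$, divide by $\epsilon$, and let $\epsilon\to0$. By dominated convergence, the limit is $\psi'(0)2^{-n}\mathbf E(W_n-y)_+$. The convergence is locally uniform in $y$, since the functions are monotone and the limit is continuous. With $t_\epsilon=\psi'(0)\epsilon\mu_n$, we conclude that $p\to0$ and
$$S_0(t_\epsilon u)/p\ \longrightarrow\ F_n(u):=\mathbf E(W_n/\mu_n-u)_+$$
locally uniformly in $u$.

The functions on the left are convex on intervals that exhaust $\mathbb R$, and $F_n'(0)=-1$. Their derivatives at $0$ therefore converge, so $ht_\epsilon\to1$. It follows that $S_0(u/h)/p\to F_n(u)$ locally uniformly.

We also have $|F_n(u)-(1-u)_+|\le1/\mu_n$. Choose $\epsilon=\epsilon_n$ so small that $p\le1/n$ and $|S_0(u/h)/p-F_n(u)|\le1/n$ on $[-n,n]$. As $n\to\infty$,
$$\mathbf P(hT_0\le u)=(1-S_0(u/h))^A\ \longrightarrow\ e^{-\lambda_0(1-u)_+}.$$
This is the law of $1-\zeta/\lambda_0$, where $\zeta$ is standard exponential. Hence $h\,\mathbf E[T]\to\mathbf E\,k(1-\zeta/\lambda_0)$, which is the first number in the theorem.

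**The second and third limits.** Take $R=I$ and let $M\to\infty$, so that $h=M$. Give all but one of the approximators the width $\tau\in\{\tau_{\min},\tau_{\max}\}$, and give the remaining one the other extreme width. For fixed $u$ and large $M$,
$$S(u/M)/p=\prod_i\Big(1-\frac u{M\tau_i}\Big)\ \longrightarrow\ e^{-u/\tau}.$$
Thus $\mathbf P(hT\le u)\to\exp(-\lambda_0e^{-u/\tau})$. This Gumbel law has mean $\tau(\ln\lambda_0+\gamma_E)$.

**The last assertion.** With widths $(1,\kappa,\dots,\kappa)$ we have $T\le1$. For $0\le x\le\kappa/M$,
$$S(-x)\le\Big(\frac{1+1/M}2\Big)^{M-1}\le2ep\le\frac12.$$
Since $1-y\ge e^{-2y}$ on $[0,1/2]$, it follows that $\mathbf P(T\le-x)\ge e^{-4e\lambda}\ge e^{-11\lambda}$. Therefore $\mathbf E[T]\le1-(\kappa/M)e^{-11\lambda}<0$. ∎
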